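# The Price of Sampling Frequency in Policy Evaluation with Smooth Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline policy evaluation with a nonlinear value function leads to a nonconvex–strongly-concave finite sum whose terms come from one trajectory. We ask how the cost of finding an $\epsilon$-stationary point changes when that trajectory is recorded more often. Let it have duration $T$ and $\nu$ samples per unit time. Assume that the approximator, its first three parameter derivatives and the cumulative reward are $H$-Hölder in time. Assume also that the smoothness constant, the strong concavity constant and a bound on the dual solution are fixed. We give a single-loop primal-dual method that evaluates the approximator $O(\Lambda/\epsilon)$ times in expectation, where
$$\Lambda=\max_{1\le u\le \nu}\min\big\{Tu,\ \sqrt T\,u^{3/2-2H},\ u^{2-4H}/\sqrt\epsilon\big\},$$
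with an extra factor $\log^2(2\nu)$ at $H\in\{1/2,3/4\}$. For $T\ge12$ and small $\epsilon$, every randomized algorithm needs $\Omega(\Lambda/\epsilon)$ evaluations on certain high-dimensional, constrained, ridge-regularized instances. For fixed $T$, full gradients are thus worst-case optimal when $H\le1/4$. The cost stays bounded as $\nu\to\infty$ when $H>1/2$, and it is $\Theta(1/\epsilon)$ when $H>3/4$.

## 1 Introduction

Wai et al. [1] studied the mean squared projected Bellman error (MSPBE) of a smooth approximator [2] on a trajectory of $m$ transitions. They wrote it as a primal-dual finite sum, and their nPD-VR algorithm reaches an $\epsilon$-stationary point in $O(m/\epsilon)$ gradient evaluations. Recursive gradient estimators [3, 4, 5] lower the factor $m$ to $\sqrt m$, which is optimal for general finite sums [7]. None of these bounds uses the order of the transitions.

A trajectory can have many transitions because it is long or because it is sampled finely. The second case is common in the control of physical systems. There, each temporal-difference (TD) error is typically much larger than its net contribution to the objective, since neighbouring errors largely cancel. Sampling transitions one at a time loses this cancellation. For a diffusion observed over a fixed period, the $\sqrt m/\epsilon$ guarantee degrades to $m/\epsilon$. This raises our question: *does a finer record of the same trajectory make the optimization problem harder?*

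**Contributions.** We answer it under Assumptions 1–2 below, which formalize the conditions in the abstract.

- We regroup the objective by time scale and reduce variance separately at each scale. This gives the upper bound in Theorem 1. For diffusions with bounded coefficients and an approximator that is Lipschitz in the state, the cost is $\min\{\sqrt m/\epsilon,\epsilon^{-3/2}\}$ up to logarithms (Corollary 1).
- We prove a lower bound on instances of the policy evaluation objective itself (Theorem 2). It matches the upper bound jointly in $T\ge 12$, $\nu$ and small $\epsilon$, apart from logarithms at $H\in\{1/2,3/4\}$. The instances use a ridge term, a constraint set and a large dimension.

For fixed $T$, so that $m\asymp\nu$, the orders are as follows, with logarithms omitted.

| $H$ | Earlier bounds, $\epsilon\le m^{-2}$ | Optimal, $\epsilon\le m^{-2}$ | Optimal, $m\to\infty$ |
|---|---|---|---|
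| $(0,\frac14]$ | $m/\epsilon$ | $m/\epsilon$ | $m/\epsilon$ |
| $(\frac14,\frac12]$ | $m/\epsilon$ | $m^{3/2-2H}/\epsilon$ | $m^{2-4H}\epsilon^{-3/2}$ |
| $(\frac12,\frac34]$ | $m^{3/2-H}/\epsilon$ | $m^{3/2-2H}/\epsilon$ | $\epsilon^{-(4H+1)/(8H-2)}$ |
| $(\frac34,1]$ | $m^{3/2-H}/\epsilon$ | $1/\epsilon$ | $1/\epsilon$ |

The second column is the better of full gradients and the $\sqrt m$ bound applied to the original summands, whose smoothness constants can be of order $\nu^{1-H}$.

**Related Work.** Sampling schemes for nonconvex finite sums are refined in [6], and the minimax case is studied in [5, 8]. These works take the summands as given. Continuous-time TD learning goes back to [9]. The statistical side of temporal resolution is studied in [10, 11], whereas we study the cost of optimization on fixed data.

Several of our tools are borrowed. The regrouping is the sewing argument for Young integrals [12, 13]. The exponents $1/4$ and $3/4$ also appear in the discretization of the fractional Lévy area [14]. At each scale we use the PAGE estimator [4], and we divide effort between scales as in multilevel Monte Carlo [15]. The closest algorithms are the multilevel gradient methods of [16] and the method of [17], which refreshes smoother levels less often. Both assume that a hierarchy of approximations is supplied.

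Our lower bound adapts the dense weak hiding idea of Peng, Tang and Jia [7], with random rotations from [18] and a gate similar to one in [19]. Their theorem does not apply directly, because our summands must be TD terms of a single bounded Hölder trajectory.

## 2 Policy Evaluation on a Finely Sampled Trajectory

Let $T,\nu$ be positive integers and $m=T\nu$. We observe states $s_0,\dots,s_m$ and rewards $r_0,\dots,r_{m-1}$. The per-step discount factor satisfies $0\le\nu(1-\gamma)\le1$. The approximator $V_\theta$ has a parameter in a compact convex set $\Theta\subset\mathbb R^d$. Write
$$V_i=V_\theta(s_i),\qquad g_i=\nabla_\theta V_\theta(s_i),\qquad \delta_i=r_i+\gamma V_{i+1}-V_i .$$
For a ridge parameter $\lambda\ge0$, we minimize $J(\theta)=\max_{w\in\mathbb R^d}\mathcal L(\theta,w)$ over $\Theta$, where
$$\mathcal L(\theta,w)=\frac1m\sum_{i=0}^{m-1}\Big[\nu\delta_i\langle g_i,w\rangle-\tfrac12\langle g_i,w\rangle^2\Big]-\frac\lambda2\|w\|^2. \tag{1}$$
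For $\lambda=0$, $J$ is $\nu^2$ times the empirical MSPBE of [1]. The factor $\nu$ expresses TD errors per unit time. Without it, the objective on a fixed smooth trajectory would vanish as $\nu\to\infty$.

Let $\|f\|_{C^k}$ denote the supremum, over the domain of $f$, of the operator norms of its derivatives of orders $0,\dots,k$.

**Assumption 1.** Each $V_i$ is $C^3$ near $\Theta$, and $\|V_i\|_{C^3}\le C$ on $\Theta$. For some $H\in(0,1]$ and all $0<b-a\le\nu$,
$$\|V_b-V_a\|_{C^3}+\Big|\sum_{a\le i<b}r_i\Big|\le C\Big(\frac{b-a}\nu\Big)^H .$$

**Assumption 2.** For each $\theta\in\Theta$, $\mathcal L(\theta,\cdot)$ is $\mu$-strongly concave. Its maximizer $w^\star(\theta)$ lies in $\mathcal W=\{\|w\|\le R\}$, where $R>0$. The gradient $\nabla\mathcal L$ is $L$-Lipschitz on $\Theta\times\mathcal W$.

Here $L$ refers to the whole sum. Put $\kappa=L/\mu$. For $H>1/2$, Lemma 1 below shows that bounds on $L$ and $R$ independent of $T,\nu$ follow from Assumption 1 and strong concavity.

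An *oracle call* at $(\theta,i)$, with $\theta\in\Theta$, returns $V_\theta(s_i)$ and its first two derivatives. The rewards are known. As in [1], we measure stationarity by
$$\mathcal G(\theta,w)=\rho^{-2}\|\theta-\mathcal P_\Theta(\theta-\rho\nabla_\theta\mathcal L(\theta,w))\|^2+\|\nabla_w\mathcal L(\theta,w)\|^2 .$$
The step $\rho\in(0,1]$ is arbitrary, and our bounds do not depend on it. A random output is *$\epsilon$-stationary* if $\mathbb E\,\mathcal G\le\epsilon$.

## 3 Variance Reduction across Time Scales

### 3.1 A Multilevel Primal-Dual Algorithm

For an integer interval $I=[a,b)$, define its TD error and its one-step objective by
$$D_I=\sum_{i\in I}r_i+V_b-V_a-(1-\gamma)|I|V_b,\qquad X_I=\frac{D_I\langle g_a,w\rangle}T-\frac{|I|}{2m}\big(\langle g_a,w\rangle^2+\lambda\|w\|^2\big).$$
If $|I|\ge2$, split $I$ at $c=\lfloor(a+b)/2\rfloor$ and set $Y_I=X_{[a,c)}+X_{[c,b)}-X_I$.

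Partition $[0,m)$ into $T$ intervals of length $\nu$, and split these recursively. *Level $0$* consists of the $T$ initial terms $X_I$. For $1\le\ell\le\lceil\log_2\nu\rceil$, *level $\ell$* consists of the terms $Y_I$ at depth $\ell-1$. Let $\mathcal L_\ell$ be the sum of the terms of level $\ell$. The gradient of any one term costs at most three oracle calls.

Set
$$n_\ell=T2^\ell,\quad A_\ell=2^{\ell(1-2H)},\quad c_\ell=\min\{A_\ell\sqrt{n_\ell},\,A_\ell^2/\sqrt\epsilon\},\quad Z=\sum_\ell\sqrt{c_\ell},$$
$$q_\ell=\frac{\sqrt{c_\ell}}Z,\qquad B_\ell=\min\Big\{n_\ell,\frac{A_\ell^2}{q_\ell\epsilon}\Big\},\qquad p_\ell=\frac{q_\ell}{q_\ell+B_\ell}.$$
For real $0<B\le n_\ell$, a *$B$-sample* of level $\ell$ keeps each term independently with probability $B/n_\ell$ and multiplies the sum of the kept terms by $n_\ell/B$. Write $z=(\theta,w)$.

**Algorithm 1.** Start from $z^{(0)}=(\theta^{(0)},0)$ with $\theta^{(0)}\in\Theta$. Independently for each level, let $G_\ell^{(0)}$ be the gradient of a $B_\ell$-sample at $z^{(0)}$. For $k=0,\dots,K-1$:

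1. With $(G_\theta,G_w)=\sum_\ell G^{(k)}_\ell$, update
$$\theta^{(k+1)}=\mathcal P_\Theta(\theta^{(k)}-\beta G_\theta),\qquad w^{(k+1)}=\mathcal P_{\mathcal W}(w^{(k)}+\alpha G_w).$$
2. Treat the levels independently. With probability $p_\ell$, let $G_\ell^{(k+1)}$ be the gradient of a new $B_\ell$-sample at $z^{(k+1)}$. Otherwise, draw a $q_\ell$-sample $\widehat{\mathcal L}$ and set
$$G_\ell^{(k+1)}=G_\ell^{(k)}+\nabla\widehat{\mathcal L}(z^{(k+1)})-\nabla\widehat{\mathcal L}(z^{(k)}).$$

Return $z^{(\tilde K)}$, with $\tilde K$ uniform on $\{1,\dots,K\}$. If $Z^2>m$, omit all sampling and use the exact gradient in step 1.

### 3.2 Main Results

Recall that
$$\Lambda=\max_{1\le u\le \nu}\min\big\{Tu,\ \sqrt T\,u^{3/2-2H},\ u^{2-4H}/\sqrt\epsilon\big\}. \tag{2}$$
The three entries correspond to three ways of handling frequency $u$: full gradients, variance reduction with exact restarts, and variance reduction with sampled restarts.

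**Theorem 1.** *Let Assumptions 1–2 hold and let $\epsilon\in(0,1]$. With suitable parameters, Algorithm 1 returns an $\epsilon$-stationary point with an expected number of oracle calls equal to*
$$O(\Lambda/\epsilon)\ \text{ if }H\notin\{\tfrac12,\tfrac34\},\qquad O(\Lambda\log^2(2\nu)/\epsilon)\ \text{ otherwise.}$$
*The implied constants depend on $H$ and polynomially on $C,L,R,1/\mu$. They do not depend on $d,T,\nu,\gamma$.*

**Theorem 2.** *There are absolute constants $C,L,c,\epsilon_0>0$ with the following property. Let $H\in(0,1]$, $T\ge12$, $\nu\ge1$, $0\le\nu(1-\gamma)\le1$ and $\epsilon\le\epsilon_0$. Then there are a dimension $d$, a compact convex set $\Theta$, rewards with $|r_i|\le6/\nu$, and a family of approximators satisfying Assumptions 1–2 with $\lambda=\mu=R=1$. Any randomized algorithm that returns an $\epsilon$-stationary point for every member of this family makes at least $c\Lambda/\epsilon$ calls in expectation on some member.*

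The set $\Theta$ in Theorem 2 is a product of balls and a very short interval. We do not claim this lower bound for $\lambda=0$, in fixed dimension, or without constraints.

**Corollary 1.** *Let $s_i$ be the position at time $i/\nu$ of an Itô process in a fixed Euclidean space with bounded drift and diffusion coefficients. Suppose that $\nu|r_i|$ is bounded, that $s\mapsto V_\cdot(s)$ is bounded and Lipschitz into $C^3(\Theta)$, and that $\mathcal L$ is $\mu$-strongly concave in $w$, with $\mu,\lambda$ fixed. With probability at least $1-1/m$ over the trajectory, the expected cost in Theorem 1 is at most $\min\{\sqrt m/\epsilon,\epsilon^{-3/2}\}\cdot\mathrm{polylog}(2m)$.*

### 3.3 Proof Outline

A TD error over a time span $\tau$ has size $\tau^H$. Splitting the span changes the objective by a product of two such increments, which gives the exponent $2H$.

**Lemma 1.** *Under Assumption 1, $\mathcal L=\sum_\ell\mathcal L_\ell$. Level $\ell$ has at most $n_\ell$ terms. For any $R$, each of them has $C^2$ norm at most $C_1A_\ell/n_\ell$ on $\Theta\times\mathcal W$, where $C_1\ge1$ is polynomial in $C,R,\lambda$.*

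Next, let $e^{(k)}=\sum_\ell G_\ell^{(k)}-\nabla\mathcal L(z^{(k)})$. The errors of different levels are uncorrelated, even though all levels share the same iterates.

**Lemma 2.** *Under Assumption 1, for every $K\ge1$,*
$$\sum_{k<K}\mathbb E\|e^{(k)}\|^2\le C_1^2K\epsilon+C_1^2Z^4\sum_{k<K}\mathbb E\|z^{(k+1)}-z^{(k)}\|^2. \tag{3}$$

We track the potential $\Phi(z)=2J(\theta)-\mathcal L(z)\ge0$, which is of the type used in [20]. Let $\Delta z=(\Delta\theta,\Delta w)=z^{(k+1)}-z^{(k)}$.

**Lemma 3.** *Under Assumption 2, if $\alpha\le1/(4L)$ and $\beta=\alpha/(80\kappa^2)$, then*
$$\Phi(z^{(k+1)})-\Phi(z^{(k)})\le-\frac{\|\Delta\theta\|^2}{2\beta}-\frac{\|\Delta w\|^2}{4\alpha}-\frac{\|\Delta z\|^2}{8\alpha}+2\alpha\|e^{(k)}\|^2, \tag{4}$$
$$\mathcal G(z^{(k+1)})\le30\Big(\frac{\|\Delta\theta\|^2}{\beta^2}+\frac{\kappa^2\|\Delta w\|^2}{\alpha^2}+\kappa^2\|e^{(k)}\|^2\Big). \tag{5}$$

Summing (4) and applying (3) gives Theorem 1. For Theorem 2, half of the trajectory oscillates at the frequency that attains (2). Each oscillation holds one small piece of the next descent direction. The other half varies slowly and carries the directions already found. This keeps the oscillations small enough for Assumption 1, however many directions there are.

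## A Proof of Lemma 1

*Proof.* Since $D_{[i,i+1)}=\delta_i$, we have $\mathcal L=\sum_iX_{[i,i+1)}$. Telescoping along the splitting tree gives $\mathcal L=\sum_\ell\mathcal L_\ell$.

Observe that $D_{[a,c)}+D_{[c,b)}-D_{[a,b)}=(1-\gamma)(c-a)(V_b-V_c)$. Hence
$$TY_I=D_{[c,b)}\langle g_c-g_a,w\rangle+(1-\gamma)(c-a)(V_b-V_c)\langle g_a,w\rangle-\frac{b-c}{2\nu}\langle g_c-g_a,w\rangle\langle g_c+g_a,w\rangle .$$
Let $\tau=|I|/\nu\le1$. By Assumption 1, each of $D_{[c,b)}$, $g_c-g_a$ and $V_b-V_c$ has $C^2$ norm at most $2C\tau^H$. Also $(1-\gamma)(c-a)\le\tau$. The product rule gives
$$T\|Y_I\|_{C^2}=O(\tau^{2H}+\tau^{1+H})=O(\tau^{2H}).$$
In the same way, $T\|X_I\|_{C^2}=O(1)$. These constants are polynomial in $C,R,\lambda$.

There are at most $T2^{\ell-1}$ intervals at depth $\ell-1$. Since $2^{\ell-1}<\nu$, each has length at most $\lceil\nu2^{1-\ell}\rceil\le4\nu2^{-\ell}$. The claim follows from $A_\ell/n_\ell=2^{-2H\ell}/T$. ∎

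## B Proof of Lemma 2

*Proof.* Let $e_\ell^{(k)}=G_\ell^{(k)}-\nabla\mathcal L_\ell(z^{(k)})$. The initial errors are independent and centred. Given the history up to the computation of $z^{(k+1)}$, the errors $e^{(k+1)}_\ell$ are independent, with means $(1-p_\ell)e_\ell^{(k)}$. By induction, $\mathbb E\langle e_\ell^{(k)},e_{\ell'}^{(k)}\rangle=0$ for $\ell\ne\ell'$.

By Lemma 1, the gradient of a $B$-sample has variance at most $(1-B/n_\ell)C_1^2A_\ell^2/B$. For $B=B_\ell$, this is at most $v_\ell:=C_1^2q_\ell\epsilon$. The sampled difference in step 2 has variance at most $C_1^2A_\ell^2\|\Delta z\|^2/q_\ell$. Therefore
$$\mathbb E\|e_\ell^{(k+1)}\|^2-v_\ell\le(1-p_\ell)\Big(\mathbb E\|e_\ell^{(k)}\|^2-v_\ell+\frac{C_1^2A_\ell^2}{q_\ell}\mathbb E\|z^{(k+1)}-z^{(k)}\|^2\Big).$$
We have $\mathbb E\|e_\ell^{(0)}\|^2\le v_\ell$ and $(1-p_\ell)/p_\ell=B_\ell/q_\ell$. Unrolling the recursion gives
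$$\sum_{k<K}\mathbb E\|e_\ell^{(k)}\|^2\le Kv_\ell+\frac{C_1^2A_\ell^2B_\ell}{q_\ell^2}\sum_{k<K}\mathbb E\|z^{(k+1)}-z^{(k)}\|^2 .$$
Finally, $\sum_\ell v_\ell=C_1^2\epsilon$, $A_\ell^2B_\ell\le c_\ell^2/q_\ell$ and $\sum_\ell c_\ell^2/q_\ell^3=Z^4$. Summing over the levels proves (3). ∎

## C Proof of Lemma 3

*Proof.* Drop the index $k$, mark the next iterate with $+$, and write $w^\star=w^\star(\theta)$. Strong concavity makes $w^\star(\cdot)$ $\kappa$-Lipschitz. Thus $\nabla J(\theta)=\nabla_\theta\mathcal L(\theta,w^\star(\theta))$ is $2\kappa L$-Lipschitz.

Since $w^\star\in\mathcal W$, the dual projection satisfies $\langle\nabla_w\mathcal L(z)+e_w-\Delta w/\alpha,\,w^\star-w^+\rangle\le0$. Consequently,
$$\mu\|w^\star-w^+\|^2\le\langle\nabla_w\mathcal L(\theta,w^+),w^\star-w^+\rangle\le\big(2\|\Delta w\|/\alpha+\|e\|\big)\|w^\star-w^+\|.$$
As $\mu\le1/\alpha$, it follows that
$$\mu\max\{\|w-w^\star\|,\|w^+-w^\star\|\}\le3\|\Delta w\|/\alpha+\|e\|. \tag{6}$$

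Smoothness, the two projection inequalities and (6) give
$$\begin{aligned}\Phi(z^+)-\Phi(z)&\le\langle\nabla_\theta\mathcal L,\Delta\theta\rangle-\langle\nabla_w\mathcal L,\Delta w\rangle+2L\|w-w^\star\|\|\Delta\theta\|+2\kappa L\|\Delta\theta\|^2+\tfrac L2\|\Delta z\|^2\\&\le-\frac{\|\Delta\theta\|^2}\beta-\frac{\|\Delta w\|^2}\alpha+\|e\|\|\Delta z\|+\Big(\frac{6\kappa}\alpha\|\Delta w\|+2\kappa\|e\|\Big)\|\Delta\theta\|+\frac{\kappa\|\Delta\theta\|^2}{2\alpha}+\frac{\|\Delta z\|^2}{8\alpha}.\end{aligned}$$
By Young's inequality, the three products sum to at most
$$2\alpha\|e\|^2+\frac{\|\Delta z\|^2+\|\Delta w\|^2}{4\alpha}+\frac{37\kappa^2}\alpha\|\Delta\theta\|^2 .$$
Collecting terms and using $38\kappa^2/\alpha\le1/(2\beta)$ proves (4).

The vector $-\Delta\theta/\beta-\nabla_\theta\mathcal L(z)-e_\theta$ is normal to $\Theta$ at $\theta^+$. Since projections are nonexpansive, the primal residual in $\mathcal G(z^+)$ has norm at most $\|\Delta\theta\|/\beta+\|e\|+L\|\Delta z\|$. Comparing with $\nabla_w\mathcal L(\theta,w^\star)=0$ and using (6), we get
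$$\|\nabla_w\mathcal L(z^+)\|\le L\|\Delta\theta\|+3\kappa\|\Delta w\|/\alpha+\kappa\|e\|.$$
Squaring and adding these two bounds proves (5). ∎

## D Proof of Theorem 1

*Proof.* First suppose $Z^2\le m$. Set $S=\max\{L,C_1Z^2\}$, $\alpha=1/(4S)$ and $\beta=\alpha/(80\kappa^2)$. We have $\Phi(z^{(0)})=2J(\theta^{(0)})\le LR^2$. Sum (4) and apply (3). Since $2\alpha S^2=1/(8\alpha)$,
$$\sum_{k<K}\mathbb E\Big[\frac{\|\Delta\theta\|^2}{2\beta}+\frac{\|\Delta w\|^2}{4\alpha}\Big]\le F_K:=LR^2+2\alpha C_1^2K\epsilon .$$
In particular $\sum_k\mathbb E\|\Delta z\|^2\le4\alpha F_K$. Then (3) gives $\sum_k\mathbb E\|e^{(k)}\|^2\le C_1^2K\epsilon+F_K/(4\alpha)$. Substituting into (5) yields
$$\mathbb E\,\mathcal G(z^{(\tilde K)})=O\big(\kappa^2SLR^2/K+\kappa^2C_1^2\epsilon\big). \tag{7}$$

An iteration evaluates at most $\sum_\ell(p_\ell B_\ell+2q_\ell)\le3$ term gradients in expectation. Initialization evaluates at most $\sum_\ell B_\ell\le\sum_\ell c_\ell/(q_\ell\sqrt\epsilon)=Z^2/\sqrt\epsilon$ of them in expectation. Note that $Z\ge1$ and $\lambda\le L$. Taking $K=\lceil S/\epsilon\rceil$ gives $\mathbb E\,\mathcal G=O(\epsilon)$ with $O(Z^2/\epsilon)$ calls.

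If $Z^2>m$, the same argument applies with $e^{(k)}=0$ and $S=L$, and it costs $O(m/\epsilon)$ calls. The cost is therefore $O(\min\{m,Z^2\}/\epsilon)$ in both cases.

It remains to compare this with $\Lambda$. Put $c(u)=\min\{\sqrt Tu^{3/2-2H},u^{2-4H}/\sqrt\epsilon\}$, so that $c_\ell=c(2^\ell)$. Divide the levels into two groups according to which expression attains the minimum. If $H\notin\{1/2,3/4\}$, the values $\sqrt{c_\ell}$ in each group are distinct terms of a geometric sequence with ratio different from $1$. Hence $Z^2=O(\max_\ell c_\ell)$. For every $H$, we have $Z^2\le(1+\lceil\log_2\nu\rceil)^2\max_\ell c_\ell$.

Since $2^\ell<2\nu$, we have $\max_\ell c_\ell\le4\max_{1\le u\le\nu}c(u)$. Moreover $\min\{m,\max_{1\le u\le\nu}c(u)\}=\Lambda$. Indeed, $c(u)\le Tu$ when $H\ge1/4$, and $c$ is increasing when $H<1/4$.

Finally, run the algorithm with $\epsilon$ divided by a large enough constant. This changes $\Lambda$ by at most a constant factor. ∎

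### D.1 Proof of Corollary 1

*Proof.* Over a time span $\tau\le1$, the drift contributes $O(\tau)$, and the martingale increment is sub-Gaussian with variance proxy $O(\tau)$. A union bound over pairs of sample times gives Assumption 1 with $H=1/2$ and $C=O(\sqrt{\log 2m})$, with probability at least $1-1/m$.

Here $A_\ell=1$, so Lemma 1 gives $\|\mathcal L\|_{C^2}\le C_1(1+\lceil\log_2\nu\rceil)$. Apply this first with $R=1$ to bound $\|w^\star(\theta)\|\le\|\nabla_w\mathcal L(\theta,0)\|/\mu$. Apply it again with the resulting radius to bound $L$. Both bounds are polylogarithmic in $m$. Theorem 1 now applies with $\Lambda=\min\{\sqrt m,\epsilon^{-1/2}\}$. ∎

## E Proof of Theorem 2

All implied constants in this section are absolute.

### E.1 Auxiliary Lemma

Fix a smooth nondecreasing function $\Gamma$ equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. Let $n,N\ge1$ and $d_0=n+1000N^2n$. Let $x=(x_1,\dots,x_N)$ range over the product $\mathcal B$ of $N$ unit balls in $\mathbb R^{d_0}$. For each $t$, take an orthonormal frame $\xi_{t,1},\dots,\xi_{t,n}$ in $\mathbb R^{d_0}$. Define
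$$\bar\xi_t=n^{-1/2}\sum_j\xi_{t,j},\quad y_t=\langle\bar\xi_t,x_t\rangle,\quad \Gamma_t=\Gamma(y_t),\quad\Gamma_0=1,\quad\chi_t=\Gamma_{t-1}\,\Gamma\Big(1-\sum_{s\ge t}\Gamma_s\Big),$$
$$F=-\sum_{t=1}^N\Gamma_{t-1}(1+y_t),\qquad\phi_j=-\sum_{t=1}^N\chi_t\langle\xi_{t,j},x_t\rangle\ \ (1\le j\le n),\qquad\phi_0=F-n^{-1/2}\sum_{j=1}^n\phi_j .$$

**Lemma 4.** *The following hold on $\mathcal B$.*

1. *For every unit vector $a\in\mathbb R^n$, $\|\sum_{j\ge1} a_j\phi_j\|_{C^2}=O(1)$. The functions $F$ and $\phi_0$ have values $O(N)$, gradients $O(\sqrt N)$ and Hessians $O(1)$.*
2. *If $y_N<1/2$, then for some $t$ we have $y_t<1/2$ and $\nabla_{x_t}F=-b\,\bar\xi_t$ with $1\le b=O(1)$.*
3. *Let the frames be independent and uniformly distributed. Suppose an algorithm makes fewer than $Nn/100$ queries, each returning all derivatives of one $\phi_j$, $0\le j\le n$, at a point of $\mathcal B$. Then its output in $\mathcal B$ has $y_N<1/4$ with probability at least $9/10$.*

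*Proof.* (1) Fix $x$ and a unit direction $v$. Let $t_0\in\{1,\dots,N+1\}$ be the least index with $\sum_{s\ge t_0}\Gamma_s\le3/4$. For $t<t_0$, $\chi_t$ vanishes near $x$. We claim that
$$\sum_{s\ge t_0-1}|\partial_v^k\Gamma_s|=O(1),\qquad k=0,1,2. \tag{8}$$
For $k=0$, the sum is at most $2$. For $k=1$, use Cauchy–Schwarz and the inequality $(\Gamma')^2\le2\|\Gamma''\|_\infty\Gamma$, which holds because $\Gamma\ge0$ on $\mathbb R$. For $k=2$, use $\sum_s\|v_s\|^2=1$.

We have $\sum_ja_j\phi_j=-\sum_t\Gamma_{t-1}W_t$, where
$$W_t=\Gamma\Big(1-\sum_{s\ge t}\Gamma_s\Big)\Big\langle\sum_ja_j\xi_{t,j},x_t\Big\rangle.$$
By (8), $\partial_v^kW_t=O(1)$ for $t\ge t_0$ and $k\le2$. The product rule and (8) prove the first claim. The partial derivatives of $F$ in $y$ are bounded, and its Hessian in $y$ is tridiagonal with bounded entries. This gives the bounds for $F$, and hence for $\phi_0$.

(2) Take the first $t$ with $y_t<1/2$. Then $-\partial F/\partial y_t=1+\Gamma'(y_t)(1+y_{t+1})$, where the last term is absent if $t=N$.

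(3) Suppose that $y_s<1/4$ for all $s\ge t$. Near $x$ we then have $\chi_t=\Gamma_{t-1}$, and $\chi_s=0$ for $s>t$. The terms containing $y_t$ cancel in $\phi_0=F+\sum_s\chi_sy_s$. So $\phi_0$ is given locally by a formula involving only the first $t-1$ frames. The local formula for $\phi_j$ involves only those frames and $\xi_{t,j}$.

Count the output as one more query. Divide the queries into at most $N$ epochs of length $\lceil n/100\rceil$. Consider a modified oracle that reveals the first $t-1$ frames at the start of epoch $t$. During that epoch it answers by the local formulas, and it reveals $\xi_{t,j}$ when $\phi_j$ is queried with $j\ge1$.

Fix a query in epoch $t$ and an index $s\ge t$. Fewer than $n/100$ vectors of frame $s$ have been revealed, so they contribute less than $1/10$ to $y_s$. Given the history, the remaining part of $\bar\xi_s$ has norm at most $1$. Its law is rotation invariant in a subspace of dimension at least $d_0-n$. By Chebyshev's inequality, it contributes more than $1/10$ with probability at most $100/(d_0-n)$.

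There are at most $N^2n$ pairs consisting of a query and an index. With probability at least $9/10$, all of them have $y_s<1/4$. On that event, the modified and true oracles produce the same transcript. ∎

### E.2 Construction of the Trajectory

Let $u$ attain the maximum in (2), and put
$$A=u^{1-2H},\qquad M=\lfloor m/2\rfloor,\qquad M'=3\lceil\nu/u\rceil,\qquad n_0=\lfloor M/M'\rfloor.$$
Since $T\ge12$, we have $M\ge6\nu$, $3\le M'\le3\nu$ and $n_0\ge\max\{2,Tu/36\}$.

For $1\le n\le n_0$, let $n_1=n\lfloor n_0/n\rfloor\ge Tu/72$. Define $\sigma$ and $\eta$ by
$$\sigma=\frac{\min\{1,A/\sqrt n\}}{144}=\frac{\eta^2n_1}{2T\sqrt n}. \tag{9}$$
Then $\eta\le u^{-H}$. Let $0<h\le h_0$ and $N=\lfloor b_1/(\sigma h^2)\rfloor$. The absolute constant $b_1$ is chosen so that $\sigma h^2|F|$ and $\sigma h^2|\phi_0|$ are at most $1/4$. The constant $h_0\le\min\{1,\sqrt{b_1}\}$ is small and absolute. We choose $n$ and $h$ in Section E.3.

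For $x\in h\mathcal B$, set
$$f(x)=\tfrac12+\sigma h^2\phi_0(x/h)\in[\tfrac14,\tfrac34],\qquad f_j(x)=h^2\phi_j(x/h),\qquad\Psi=\sum_{j=1}^nf_j^2.$$
By Lemma 4(1), $f$ and each $f_j$ have $C^2$ norm $O(1)$. The same bound, taken over all unit vectors $a$, gives $\Psi=O(h^4)$ and $\|\nabla\Psi\|=O(h^3)$.

Define functions $\psi_i(x)$ and numbers $\bar\delta_i$ as follows.

- *Slow part.* For $0\le i<M$,
$$\psi_i=f\sin\frac{2\pi i}M+\sqrt{1-f^2}\,\sin\frac{4\pi i}M,\qquad\bar\delta_i=\frac{2T}M\sin\frac{2\pi i}M.$$
- *Fast part.* Next come $n_1$ blocks of length $M'$. Each label $j\in\{1,\dots,n\}$ is assigned to $n_1/n$ of them. At position $k=0,\dots,M'-1$ of a block with label $j$,
$$\psi_i=\eta f_j\sin\frac{2\pi k}{M'},\qquad\bar\delta_i=\frac\eta{M'}\sin\frac{2\pi k}{M'}.$$
- All remaining $\psi_i$ and $\bar\delta_i$ are zero.

Let $v_i=\sum_{M\le i'<i}\bar\delta_{i'}$. Each block sums to zero, so $|v_i|\le\eta$. Take distinct states, $\lambda=1$ and $\theta=(\zeta,x)\in\Theta=[-\zeta_0,\zeta_0]\times h\mathcal B$, with
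$$V_\theta(s_i)=v_i+\zeta\psi_i(x),\qquad r_i=\bar\delta_i+v_i-\gamma v_{i+1}.$$
The rewards do not depend on the frames. Each oracle call can be answered from one query of the kind in Lemma 4(3). We first verify the required bounds at $\zeta=0$, and then choose $\zeta_0$.

**Assumption 1.** We have $r_i=\bar\delta_i$ for $i<M$ and $r_i=(1-\gamma)v_{i+1}$ afterwards. Hence $|r_i|\le6/\nu$. At $\zeta=0$, the derivatives of $V_i$ up to order three involve only $v_i$ and the derivatives of $\psi_i$ up to order two.

The slow part and every block vanish at their endpoints, so each may be extended by zero. The slow part has size $O(1)$ and changes by $O(1/M)$ per step. The fast part, including $v_i$, has size $O(\eta)$ and changes by $O(\eta/M')$ per step. Over $k\le\nu$ steps, the total change is
$$O\big(k/\nu+u^{-H}\min\{1,ku/\nu\}\big)=O((k/\nu)^H).$$

**Assumption 2.** Write $w=(w_\zeta,w_x)$. Expanding (1) gives
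$$\mathcal L=w_\zeta U+\zeta\langle\nabla U,w_x\rangle+\zeta w_\zeta\mathcal E+\zeta^2\langle\mathcal E',w_x\rangle-\frac1{2m}\sum_i\big(w_\zeta\psi_i+\zeta\langle\nabla\psi_i,w_x\rangle\big)^2-\frac12\|w\|^2, \tag{10}$$
where
$$U=\frac1T\sum_i\bar\delta_i\psi_i,\qquad\mathcal E=\frac1T\sum_i(\gamma\psi_{i+1}-\psi_i)\psi_i,\qquad\mathcal E'=\frac1T\sum_i(\gamma\psi_{i+1}-\psi_i)\nabla\psi_i.$$
Orthogonality of the sines and (9) give
$$U=\tfrac12+\sigma h^2F(x/h),\qquad Q:=\frac1m\sum_i\psi_i^2=\frac M{2m}+\frac{\sigma M'}{\nu\sqrt n}\Psi. \tag{11}$$
Thus $U\in[1/4,3/4]$, $\|U\|_{C^2}=O(1)$ and $\|\nabla Q\|=O(\sigma h^3)$. Also $Q\le1$ when $h_0$ is small.

In the slow part, $\|\gamma\psi_{i+1}-\psi_i\|_{C^1}=O(1/\nu)$. This part therefore contributes $O(1)$ to $\|\mathcal E\|_{C^1}$ and to $\|\mathcal E'\|$. The fast part contributes $2\omega\sigma\Psi/\sqrt n$ to $\mathcal E$ and $\omega\sigma\nabla\Psi/\sqrt n$ to $\mathcal E'$, where
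$$\omega=\sum_{k<M'}\Big(\gamma\sin\frac{2\pi(k+1)}{M'}-\sin\frac{2\pi k}{M'}\Big)\sin\frac{2\pi k}{M'},\qquad|\omega|\le2\pi+3.$$
Hence the full Hessian of (10) is $O(1)$ at $\zeta=0$ for $\|w\|\le1$. The ridge term gives $\mu=1$. At $\zeta=0$, the maximizer $w^\star=(U/(1+Q),0)$ has norm at most $3/4$.

**Lack of stationarity.** At $\zeta=0$ we have $\mathcal L=w_\zeta U-\frac12w_\zeta^2Q-\frac12\|w\|^2$. Suppose that $y_N(x/h)\le1/4$. If $\|\nabla_w\mathcal L\|>1/8$, then $\mathcal G>1/64$. Otherwise $w_\zeta\in[1/16,7/8]$. For the index $t$ in Lemma 4(2), equation (11) then gives
$$g:=\nabla_{x_t}\mathcal L=-w_\zeta\sigma hb\,\bar\xi_t+O(\sigma h^3).$$
For small $h_0$, this implies $\langle g,x_t-h\bar\xi_t\rangle\ge\sigma h^2/64$.

Let $x_t^+$ be the projection of $x_t-\rho g$ onto the ball of radius $h$. The projection inequality gives
$$\langle g,x_t-h\bar\xi_t\rangle\le(\rho\|g\|+2h)\,\|x_t-x_t^+\|/\rho.$$
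Since $\|g\|=O(h)$, we obtain $\|x_t-x_t^+\|/\rho=\Omega(\sigma h)$. In both cases, the $x$- and $w$-components of $\mathcal G$ sum to $\Omega(\sigma^2h^2)$.

**Choice of $\zeta_0$.** The quantities bounded above are finitely many continuous functions of $\zeta,x,w$ and the frames. For $\|w\|\le2$, the last three arguments range over a compact set, and the condition $y_N\le1/4$ is closed. Hence some $\zeta_0>0$, independent of the frames, preserves every bound up to a factor of $2$ and keeps $\|w^\star\|\le1$. If $\|w\|>2$, then $\|\nabla_w\mathcal L\|\ge\|w-w^\star\|\ge1$.

Assumptions 1–2 therefore hold on $\Theta$ with absolute constants. For an absolute $b_2>0$ and all $w$, we also have
$$y_N(x/h)\le1/4\quad\Longrightarrow\quad\mathcal G(\theta,w)\ge b_2\sigma^2h^2. \tag{12}$$

### E.3 Explicit Choice of $n,h$

Let $b_3\ge1$ be a large absolute constant and $\epsilon_0=b_3^{-2}$. Set
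$$n=\min\Big\{n_0,\Big\lfloor\frac{A^2}{b_3\epsilon}\Big\rfloor\Big\},\qquad h^2=\frac{4\epsilon}{b_2\sigma^2}.$$
Evaluating the minimum in (2) at frequency $1$ shows that $\Lambda\ge1$. Hence $A^2\ge\sqrt\epsilon$, which gives $A^2/\epsilon\ge b_3$ and $n\ge1$. By (9), $\sigma^2\ge b_3\epsilon/144^2$, so $h\le h_0$ once $b_3$ is large.

Since $n=\Omega(\min\{Tu,A^2/\epsilon\})$, we have
$$n\sigma=\Omega\big(\min\{Tu,\ A\sqrt{Tu},\ A^2/\sqrt\epsilon\}\big)=\Omega(\Lambda),\qquad Nn=\Omega\Big(\frac n{\sigma h^2}\Big)=\Omega\Big(\frac{n\sigma}\epsilon\Big)=\Omega\Big(\frac\Lambda\epsilon\Big).$$

Suppose that an algorithm makes at most $Nn/400$ calls in expectation for every choice of frames. Draw the frames independently and uniformly. By Markov's inequality, the algorithm makes fewer than $Nn/100$ calls with probability at least $3/4$. Apply Lemma 4(3) to the algorithm stopped before it reaches that budget. It follows that the original output has $y_N(x/h)<1/4$ with probability at least $3/4-1/10>1/2$.

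By (12), $\mathbb E\,\mathcal G\ge2\epsilon$ on average over the frames. The algorithm therefore fails to return an $\epsilon$-stationary point for some member of the family. This proves Theorem 2. ∎
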